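# Asymptotically largest connected domains of self-concordant functions on the rotation group

Claude

*Autonomous unpublished manuscript*

**Abstract** The damped Newton algorithm of Jiang, Moore and Ji converges from every point of a connected domain of a self-concordant function. On a sphere, such a domain can fill half of the manifold. This paper determines how large it can be on the rotation group $SO(n)$, $n\ge4$, with its bi-invariant metric. Functions are assumed to have closed sublevel sets and a positive definite Hessian. With $d=n(n-1)/2$, every connected domain is shown to have Haar measure at most $2^{-d/2}n^{54n}$. The exponent $d/2$ is asymptotically sharp: the function $-\frac12\ln\det\frac12(U+U^\top)$ is self-concordant on a domain of measure at least $2^{-d/2-n}$, and its barrier parameter $\lfloor n/2\rfloor$ is optimal for that domain. The part of a connected domain where the Newton decrement is below one has measure at most $(1024/n)^{d/2}$, which is sharp apart from the constant $1024$. The main tool is an inequality for arbitrary pairs of Borel sets of rotations, proved by an adaptive Hessenberg reduction.

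**Keywords** Self-concordant functions · Orthogonal group · Damped Newton method · Geodesic convexity · Haar measure

## 1 Introduction

Self-concordance turns Newton's method into a global algorithm with explicit complexity bounds [1]. Jiang, Moore and Ji [2] carried the notion over to manifolds. Their damped Newton algorithm starts from any feasible point, and its final phase is described through the Newton decrement. As natural settings they name spheres and compact Lie groups, in particular orthogonal groups, where geodesics are easy to compute. They work out a logarithmic barrier on the sphere.

On a compact manifold a convex function is constant, so the domain has to be a proper subset. The reach of the global guarantee is therefore the size of the domain. On the sphere little is lost, since $-\ln x_1$ is self-concordant on a hemisphere. This paper asks how much of the rotation group can be reached, if the function may be chosen freely.

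Later work on self-concordance has mostly concerned nonpositive curvature. Hirai, Nieuwboer and Walter [3] observed that the third covariant derivative is not symmetric, contrary to what is used in [2, Property 1], and they proved quadratic convergence under a stronger definition. Criscitiello, Nieuwboer and Walter [4] proved lower bounds on barrier parameters in hyperbolic space. In positive curvature, large convex sets have been constructed in Grassmannians [5], and the operator-norm distance in unitary groups is known to be convex below $\pi/2$ [6]. These results do not bound the size of an arbitrary convex set. Concentration of measure [7] does not do so by itself either, because it holds equally on the sphere.

Let $d=n(n-1)/2$. Consider self-concordant functions on $SO(n)$ with a connected domain, closed sublevel sets and a positive definite Hessian. We prove that the supremum of the Haar measures of their domains is

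$$2^{-d/2+O(n\ln n)}.$$

We also prove that the largest possible measure of the region where the decrement is below $1/2$, or below $1$, is $n^{-d/2}e^{O(d)}$. The upper bounds use only the definition of [2], while one explicit function, which satisfies the stronger definition of [3], gives both lower bounds.

The upper bound for domains has two parts. First, few points of a convex set have a nearly conjugate partner in that set. Second, every set of measure substantially above $2^{-d/2}$ contains a nearly conjugate pair. The pair is selected one vector at a time, in the spirit of Knothe's coupling [8]. The selection follows the Hessenberg reduction that Killip and Nenciu [9] applied to a single random matrix. Alternating between large and small angles then creates eigenvalues very close to $-1$, much as domain walls create zero modes in the model of Su, Schrieffer and Heeger [10].

Section 2 fixes the setting. The two parts of the argument occupy Sects. 3 and 4, and the upper bounds are derived in Sect. 5. The matching example is given in Sect. 6.

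## 2 Assumptions and notations

Throughout, $n\ge4$ and the following notation is used.

| Symbol | Meaning |
|---|---|
| $d,\ m$ | $n(n-1)/2$ and $\lfloor n/2\rfloor$ |
| $\langle X,Y\rangle,\ \lVert X\rVert$ | $\operatorname{tr}X^\top Y$ and the Frobenius norm; these define the metric and the distance $\operatorname{dist}$ |
| $\mu$ | Haar probability measure on the group under discussion |
| $E_{ij}$ | $e_je_i^\top-e_ie_j^\top$ |
| $\theta_1(U)\ge\dots\ge\theta_m(U)$ | Rotation angles of $U\in SO(n)$, taken in $[0,\pi]$ |
| $\omega_1(X)\ge\dots\ge\omega_m(X)\ge0$ | Speeds of a skew matrix $X$, whose eigenvalues are $\pm i\omega_j$, and $0$ if $n$ is odd |
| $\Theta(X)$ | $\omega_1(X)+\omega_2(X)$, half the sum of the four largest singular values |
| $\bar a$ | Image in $SO(n)$ of a point $a$ of the double cover $\operatorname{Spin}(n)$ |

**Assumption 1** The function $f$ is of class $C^3$ on a nonempty, open and connected set $D\subset SO(n)$. Its Hessian $\nabla^2f$ is positive definite, and its sublevel sets are closed in $SO(n)$.

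If a domain is disconnected, the results apply to each component. A damped Newton step never leaves its component.

**Definition 1** The function $f$ is *self-concordant* [2] if, for all tangent vectors $X$,

$$|\nabla^3f(X,X,X)|\le2\,[\nabla^2f(X,X)]^{3/2}.\tag{1}$$

It is *fully self-concordant* if, for all tangent vectors $X,Y$,

$$|\nabla^3f(X,Y,Y)|\le2\,[\nabla^2f(X,X)]^{1/2}\,\nabla^2f(Y,Y).\tag{2}$$

Here $\nabla^3f(X,\cdot,\cdot)$ is the covariant derivative of the Hessian along $X$. Since it is a symmetric bilinear form, (2) is equivalent to the condition of [3]. The Newton decrement is

$$\lambda_f=\max_{X\ne0}\frac{|\mathrm df(X)|}{\sqrt{\nabla^2f(X,X)}}.$$

The geodesics of both groups are the curves $a\exp(tX)$. The first conjugate point occurs when $\Theta(tX)=2\pi$. In a simply connected compact symmetric space, it is also the cut point [11]. This gives the following standard facts (see also [12]).

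**(F1)** The exponential map is a diffeomorphism from $\{X:\Theta(X)<2\pi\}$ onto an open subset of $\operatorname{Spin}(n)$. Its inverse is written $\log$. For such $X$, $\operatorname{dist}(a,a\exp X)=\|X\|$.

**(F2)** On this set the Jacobian of $\exp$ is at most one and is nonincreasing along rays. Hence, for $0<t\le1$, the contraction $c\exp X\mapsto c\exp(tX)$ multiplies measures by at least $t^d$.

**(F3)** Balls of radius at most one are geodesically convex, because the sectional curvature is at most one and the injectivity radius is at least $2\pi$.

## 3 Domains of self-concordant functions

Let $f$ satisfy Assumption 1. Fix a connected component $\tilde D$ of the preimage of $D$ in $\operatorname{Spin}(n)$. It projects onto $D$, and the lift of $f$ to $\tilde D$, also written $f$, has compact sublevel sets.

**Property 1** *If $a\exp(tX)\in D$ for $0\le t\le1$, then $\Theta(X)<2\pi$. For all $a,b\in\tilde D$, the matrix $\log(a^{-1}b)$ is defined and the corresponding geodesic from $a$ to $b$ lies in $\tilde D$.*

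*Proof* Suppose the first claim fails. After shortening the segment, $\Theta(X)=2\pi$. In a suitable orthonormal basis, $X=\omega_1E_{12}+\omega_2E_{34}+X'$, where $X'$ acts on the remaining coordinates. Let $P$ be the projection onto the first four coordinates, and put

$$J_1=E_{12}+E_{34},\qquad J_2=E_{14}+E_{23},\qquad Z=\tfrac12(\omega_1-\omega_2)(E_{12}-E_{34})+X'.$$

Then $X=\pi J_1+Z$. The matrices $J_1,J_2$ anticommute, have square $-P$, and commute with $Z$. With $J(\varphi)=J_1\cos\varphi+J_2\sin\varphi$, the geodesics

$$\gamma_\varphi(t)=a\exp\big(t(\pi J(\varphi)+Z)\big),\qquad0\le t\le1,$$

all have the same endpoints.

The set of $\varphi$ for which $\gamma_\varphi\subset D$ is open and contains $0$. It is also closed, since by convexity all these geodesics lie in one closed sublevel set. Thus $D$ contains all the midpoints

$$\gamma_\varphi(1/2)=a\,(I-P+J_1)\exp(-\varphi J_1J_2)\exp(Z/2).$$

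They form a nonconstant closed geodesic, contradicting the strict convexity of $f$.

For the second claim, fix $a$ and consider the points joined to $a$ by a geodesic in $\tilde D$. They form an open set, by the first claim and (F1). Suppose that such points converge to a point of $\tilde D$. The initial velocities are bounded and the geodesics lie in one compact sublevel set, so a subsequence converges to a geodesic in $\tilde D$. The set is therefore also closed in $\tilde D$, and equals $\tilde D$. □

Every sublevel set $K$ of $f$ in $\tilde D$ is thus compact and geodesically convex. It may contain pairs that are arbitrarily close to being conjugate. It may also be very thin, so these pairs cannot be removed simply by deleting a boundary layer of fixed width. Nevertheless, they involve only a small part of $K$.

**Property 2** *Let $K$ be a sublevel set of $f$ in $\tilde D$, and let*

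$$K^\sharp=\{a\in K:\ \Theta(\log(a^{-1}b))\ge2\pi-n^{-32}\ \text{for some }b\in K\}.$$

*Then $K^\sharp$ is compact and $\mu(K^\sharp)\le\mu(K)/4$.*

*Proof* Compactness follows from continuity on $K\times K$. Put

$$r=n^{-9},\qquad s=n^{-5},\qquad\eta=sr^2=n^{-23}.$$

*Step 1: an approximate supporting function.* Let $a\in K^\sharp$, with partner $b$. Choose $x\in K$ maximizing

$$\Theta(\log(x^{-1}b))-r\operatorname{dist}(x,a),$$

and put $X=\log(x^{-1}b)$. Comparison with the value at $a$ gives $\operatorname{dist}(x,a)\le\eta$ and $\Theta(X)\ge\pi$.

In a basis putting $X$ into normal form, let $N=(E_{12}+E_{34})/2$. Then $\|N\|=1$ and $N$ commutes with $X$. Moreover, $\langle N,Z\rangle\le\Theta(Z)$ for every skew $Z$, with equality at $Z=X$.

For $y\in K$, let $Y=\log(x^{-1}y)$ and $Z(t)=\log(\exp(-tY)\exp X)$. Differentiation gives

$$\int_0^1e^{uX}Z'(0)e^{-uX}\,\mathrm du=-Y,$$

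so $\langle N,Z'(0)\rangle=-\langle N,Y\rangle$. Since $x\exp(tY)\in K$ for $0\le t\le1$, the maximality of $x$ implies

$$\langle N,Y\rangle\ge-r\|Y\|.$$

Define $\ell(y)=\langle N,\bar x^{-1}\bar y\rangle$. This function is linear in the matrix $\bar y$, is 1-Lipschitz, and vanishes at $x$. Its second derivative along a geodesic with velocity $Y$ is at most $\|Y\|^2$ in absolute value. Hence

$$\ell(y)\ge-3r\operatorname{dist}(x,y)\qquad\text{if }y\in K,\ \operatorname{dist}(x,y)\le4r.\tag{3}$$

Next, $\pi\le\|X\|\le2\pi\sqrt n$ and $\langle N,X/\|X\|\rangle\ge1/n$. Let $y_0\in K$ be the point at distance $r/(2n^2)$ from $x$ on the geodesic toward $b$. Then

$$\ell(y_0)\ge r/(4n^3).\tag{4}$$

*Step 2: finitely many chords suffice locally.* Let $B(z,r)$ be a closed ball meeting $K$, and put $K_z=K\cap B(z,r)$. Choose $c_1,\dots,c_q\in K_z$, with $q\le n^2$, whose matrices form a basis of maximal volume for the span of $\{\bar y:y\in K_z\}$. By Cramer's rule, each such $\bar y$ is a combination of the $\bar c_i$ with coefficients in $[-1,1]$.

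We claim that for each $a\in K^\sharp\cap B(z,(1-n^{-2})r)$ there is an $i$ such that

$$a\exp\big(-s\log(a^{-1}c_i)\big)\notin K.\tag{5}$$

Take $x,\ell,y_0$ from Step 1. Both $x$ and $y_0$ belong to $K_z$. By (4), some $i$ satisfies $|\ell(c_i)|\ge r/(4n^5)\ge64r^2$. Since (3) gives $\ell(c_i)\ge-6r^2$, we have $\ell(c_i)\ge64r^2$.

Put $g(t)=\ell(a\exp(t\log(a^{-1}c_i)))$. Then $|g(0)|\le\eta$, $g(1)\ge64r^2$ and $|g''|\le4r^2$. Therefore $g'(0)\ge61r^2$, and

$$g(-s)\le\eta-61sr^2+2s^2r^2\le-58sr^2.$$

The point in (5) is within $\eta+2sr\le3sr$ of $x$. If it belonged to $K$, (3) would give $g(-s)\ge-9sr^2$. This proves the claim.

*Step 3: averaging.* Contract the convex set $K_z$ toward $c_i$ by the factor $1/(1+s)$. The image lies in $K_z$ and contains no point satisfying (5) for this $i$. By (F2), the points of $K_z$ outside the image have measure at most $sd\,\mu(K_z)$. Consequently

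$$\mu\big(K^\sharp\cap B(z,(1-n^{-2})r)\big)\le n^2sd\;\mu\big(K\cap B(z,r)\big).$$

Integrate over $z\in\operatorname{Spin}(n)$. The ratio of the measures of the two balls is at least $(1-n^{-2})^d\ge1/2$, so

$$\mu(K^\sharp)\le2n^2sd\,\mu(K)\le\mu(K)/n.\qquad\square$$

## 4 Nearly conjugate pairs

No convexity is assumed in this section.

**Theorem 1** *Let $T\ge1$, and let $A,B\subset SO(n)$ be Borel sets with*

$$\mu(A)\mu(B)>2^{-d}\,(4n^5T^3)^{n-1}.\tag{6}$$

*Then there are $a\in A$ and $b\in B$ such that $\theta_2(a^{-1}b)\ge\pi-5/T$.*

The proof rests on two lemmas. Write $G_j(t)=\exp(tE_{j,j+1})$. The first lemma removes one dimension and lets us choose whether the angle that appears is large or small.

**Lemma 1** *Let $2\le k\le n$, and let $A,B\subset SO(k)$ be Borel sets of measure at least $2^{-d-n+1}$. Prescribe one of two modes, "far" or "near". Then there are $h\in(0,\sqrt n]$, $t\in[-\pi,\pi]$ and Borel sets $A',B'\subset SO(k-1)$ with the following properties.*

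1. *In the far mode $|\tan(t/2)|>h$, the value $\infty$ being allowed. In the near mode $|\tan(t/2)|<1/h$.*
2. *$\min\{\mu(A'),\mu(B')\}\ge\frac12\min\{\mu(A),\mu(B)\}$, and*
$$\mu(A)\mu(B)\le4n^4\,(h/2)^{k-1}\,\mu(A')\mu(B').\tag{7}$$
3. *For all $a'\in A'$ and $b'\in B'$ there are $a\in A$ and $b\in B$ such that $a^{-1}b$ is conjugate to $G_1(t)(1\oplus a'^{-1}b')$ by a rotation fixing $e_1$.*

*Proof* Let $\sigma$ be the uniform probability measure on $S^{k-1}$. For $y\in S^{k-1}$, take $Q\in SO(k)$ with $Qe_1=y$ and put

$$\rho(y)=\mu\{u\in SO(k-1):Q(1\oplus u)\in A\}.$$

This number does not depend on $Q$, and $\mu(A)=\int_0^1\sigma\{\rho\ge\tau\}\,\mathrm d\tau$. The range $\tau\ge\mu(A)/2$ contributes at least $\mu(A)/2$ to the integral. Hence some $\tau$ in that range satisfies

$$\tau\,\sigma(S_A)\ge\frac{\mu(A)}{2\ln(2/\mu(A))}\ge\frac{\mu(A)}{n^2},\qquad S_A:=\{\rho\ge\tau\}.\tag{8}$$

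Define $S_B$ in the same way. Determine $\alpha,\beta\in(0,\pi/2)$ and $h$ by

$$\sigma(S_A)=2\sin^{k-1}\alpha,\qquad\sigma(S_B)=2\sin^{k-1}\beta,\qquad h=\tan\frac{\alpha+\beta}2.$$

Both $\tan^2\alpha$ and $\tan^2\beta$ are at most $(2^{2/(k-1)}-1)^{-1}\le n$. Thus $h\le\sqrt n$.

A cap of radius $\alpha\le\pi/2$ has measure at most $\frac12\sin^{k-1}\alpha$. So $S_A$ and $S_B$ have larger measure than caps of radii $\alpha$ and $\beta$, respectively. By the spherical isoperimetric inequality [13], caps have the smallest neighborhoods among sets of given measure. The open $(\pi-\alpha-\beta)$-neighborhood of $S_A$ therefore meets both $S_B$ and $-S_B$.

We can thus choose $y\in S_A$ and $y'\in S_B$ at an angle greater than $\alpha+\beta$ in the far mode, and smaller than $\pi-\alpha-\beta$ in the near mode. Take $Q\in SO(k)$ and $t\in[-\pi,\pi]$ with $Qe_1=y$ and $QG_1(t)e_1=y'$. Claim 1 follows.

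Now set

$$A'=\{v^{-1}:QG_1(t)(1\oplus v)\in B\},\qquad B'=\{u^{-1}:Q(1\oplus u)\in A\}.$$

We have $\mu(B')\ge\tau\ge\mu(A)/2$, and (8) gives $\mu(A)\le2n^2\mu(B')\sin^{k-1}\alpha$. The corresponding bounds hold for $A'$ and $B$. Claim 2 follows from

$$\sin\alpha\sin\beta\le\sin^2\frac{\alpha+\beta}2=\frac{h^2}{1+h^2}\le\frac h2.$$

For claim 3, take $a=Q(1\oplus b'^{-1})$ and $b=QG_1(t)(1\oplus a'^{-1})$. The conjugating rotation is $1\oplus b'$. □

The second lemma computes the Cayley transform of the product obtained by repeating this step.

**Lemma 2** *Let $g=G_1(t_1)\cdots G_{n-1}(t_{n-1})$ with $|t_j|<\pi$, and put $\kappa_j=\tan(t_j/2)$. Then $g+I$ is invertible, and the skew matrix $C=(g-I)(g+I)^{-1}$ has entries*

$$C_{ik}=\prod_{j=i}^{k-1}(-\kappa_j),\qquad i<k.\tag{9}$$

*Proof* Compute $w=gz$ by applying the factors from right to left. The factor $G_j(t_j)$ sends a pair $(z_j,\xi_{j+1})$ to $(\xi_j,w_{j+1})$, where $\xi_n=z_n$ and $\xi_1=w_1$. For a plane rotation this means

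$$\xi_j-z_j=-\kappa_j(\xi_{j+1}+w_{j+1}),\qquad w_{j+1}-\xi_{j+1}=\kappa_j(z_j+\xi_j).$$

With $v=z+w$, $p=\xi-z$ and $q=w-\xi$, these relations become

$$p_j=-\kappa_j(v_{j+1}+p_{j+1}),\quad p_n=0,\qquad q_{j+1}=\kappa_j(v_j-q_j),\quad q_1=0.$$

Solving them gives $w-z=p+q=Cv$, where $C$ is the skew matrix defined by (9). If $v=0$, then $w=z$ and hence $z=0$. So $g+I$ is invertible. □

*Proof of Theorem 1* Apply Lemma 1 successively for $k=n,n-1,\dots,2$, obtaining $h_j$ and $t_j$ at step $j$. This is possible because the initial measures exceed $2^{-d}$ and their minimum is at most halved at each step.

The modes are chosen in three consecutive phases: far, near, far. A phase ends as soon as the product of its numbers $h_j$ is at least $T$. After the third phase, the modes are arbitrary.

The last two sets equal $SO(1)$, so multiplying the inequalities (7) yields

$$\mu(A)\mu(B)\le(4n^4)^{n-1}\prod_{j=1}^{n-1}(h_j/2)^{n-j}=2^{-d}(4n^4)^{n-1}\prod_{l=1}^{n-1}(h_1\cdots h_l).$$

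The product over a completed phase is at most $T\sqrt n$, and the running product in an unfinished phase is at most $T$. If the third phase were never completed, every $h_1\cdots h_l$ would be at most $nT^3$, contrary to (6). Hence there are indices $1=i_1<i_2<i_3<i_4\le n$ such that phase $l$ consists of the steps $i_l\le j<i_{l+1}$.

If a rotation $S$ fixes the first basis vector, then $1\oplus S$ commutes with $G_1(t)$. Claim 3 of Lemma 1 therefore gives, by induction, $a\in A$ and $b\in B$ such that $a^{-1}b$ is conjugate to

$$g=G_1(t_1)\cdots G_{n-1}(t_{n-1}).$$

To estimate $\theta_2(g)$ we may assume $|t_j|<\pi$, because the inequalities in claim 1 are strict and $\theta_2$ is continuous.

Put $u=C_{i_1i_2}$, $v=C_{i_2i_3}$ and $w=C_{i_3i_4}$. Then $|u|,|w|\ge T$ and $|v|\le1/T$. By (9), the principal submatrix of $C$ on these four indices is

$$\begin{pmatrix}0&u&uv&uvw\\-u&0&v&vw\\-uv&-v&0&w\\-uvw&-vw&-w&0\end{pmatrix}.$$

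Its Pfaffian is $uw$. Its singular values $s_1,s_1,s_2,s_2$, with $s_1\ge s_2$, thus satisfy

$$\frac1{s_2^2}\le\frac{s_1^2+s_2^2}{s_1^2s_2^2}=\frac{u^2+v^2+w^2+u^2v^2+v^2w^2+u^2v^2w^2}{u^2w^2}\le\frac6{T^2}.$$

The fourth singular value of $C$ equals $\tan(\theta_2(g)/2)$ and is at least $s_2$. Hence $\pi-\theta_2(g)\le2\sqrt6/T<5/T$. □

## 5 Limits of the damped Newton algorithm

The first result bounds the set of starting points from which the algorithm can reach a given minimizer.

**Theorem 2** *If $f$ satisfies Assumption 1, then*

$$\mu(D)\le2^{-d/2}\,n^{54n}.$$

*Proof* Let $K$ be a sublevel set in $\tilde D$. Let $A\subset SO(n)$ be the image of $K\setminus K^\sharp$, and put $T=10n^{32}$.

Suppose that $a,b\in K\setminus K^\sharp$ satisfy $\theta_2(\bar a^{-1}\bar b)\ge\pi-5/T$. The speeds of a logarithm are at least the corresponding rotation angles. Hence

$$\Theta(\log(a^{-1}b))\ge2\pi-10/T=2\pi-n^{-32},$$

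which contradicts $a\notin K^\sharp$. Theorem 1, applied with $B=A$, now gives

$$\mu(A)^2\le2^{-d}(4000n^{101})^{n-1}\le2^{-d}n^{107(n-1)}.$$

By Property 2, $\mu(A)\ge\mu(K\setminus K^\sharp)\ge\frac34\mu(K)$. The sublevel sets exhaust $\tilde D$, and $\mu(D)\le2\mu(\tilde D)$. Thus $\mu(D)\le\frac83\,2^{-d/2}n^{54(n-1)}$, which implies the claim. □

Condition (1) was not used, so enlarging the self-concordance constant cannot help.

Two further statements in [2] are expressed through the decrement. The condition $\lambda_f<1$ certifies a minimizer and an error bound, and $\lambda_f<1/2$ defines the final phase of the algorithm. These conditions hold on a much smaller set.

**Theorem 3** *If $f$ satisfies Assumption 1 and (1), then*

$$\mu\{U\in D:\lambda_f(U)<1\}\le(1024/n)^{d/2}.$$

*Proof* By compactness, $f$ has a minimizer $U_*$. Let $\mathcal E$ be the ellipsoid of skew matrices $X$ with $\nabla^2f(U_*X,U_*X)<1$ at $U_*$.

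Suppose $U\ne U_*$ and $\lambda_f(U)<1$. By Property 1, $U=U_*\exp X$ along a geodesic in $D$. Put $g(t)=f(U_*\exp tX)$ and $\phi=(g'')^{-1/2}$. Condition (1) says that $|\phi'|\le1$. With $\alpha=\phi(0)$ and $\beta=\phi(1)$, we get $\phi(t)\le\min\{\alpha+t,\beta+1-t\}$. Since $g'(0)=0$,

$$1>\lambda_f(U)\ge\beta\int_0^1\phi(t)^{-2}\,\mathrm dt\ge1+\beta\Big(\frac1\alpha-\frac4{\alpha+\beta+1}\Big).$$

Thus $\alpha>1/3$, which means $X\in3\mathcal E$.

For $X\in\mathcal E$, the segment $U_*\exp(tX)$, $|t|\le1$, lies in $D$. This is the Dikin inclusion [2, Property 2], which uses only the restriction of $f$ to the geodesic. Property 1 then gives $\Theta(X)<\pi$, and so $|X_{ij}|<\pi$. In the orthonormal coordinates $\sqrt2X_{ij}$, $i<j$, the ellipsoid $\mathcal E$ lies in a cube of half-side $\pi\sqrt2$. By Hadamard's determinant inequality, its volume is at most that of the inscribed ball:

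$$\operatorname{vol}\mathcal E\le(\pi\sqrt2)^d\,(2\pi e/d)^{d/2}.$$

On the other hand,

$$\operatorname{vol}SO(n)=2^{d/2}\prod_{k=1}^{n-1}\operatorname{vol}S^k\ge2^{d/2}(2/\sqrt n)^d.$$

By (F2), the measure in question is at most

$$\frac{3^d\operatorname{vol}\mathcal E}{\operatorname{vol}SO(n)}\le\Big(\frac{9\pi^3e}{n-1}\Big)^{d/2}\le\Big(\frac{1024}n\Big)^{d/2}.\qquad\square$$

## 6 A matching example

The following function is a matrix counterpart of the spherical barrier in [2, Example 2]:

$$F(U)=-\frac12\ln\det\frac{U+U^\top}2=-\sum_{i=1}^m\ln\cos\theta_i(U),\qquad D_0=\{U\in SO(n):U+U^\top\succ0\}.$$

**Theorem 4** *The following statements hold.*

1. *$F$ satisfies Assumption 1 on $D_0$ and is fully self-concordant.*
2. *$\lambda_F^2=\sum_{i=1}^m\sin^2\theta_i<m$. Every $f$ satisfying Assumption 1 and (1) with domain $D_0$ has $\sup\lambda_f^2\ge m$.*
3. *$\mu(D_0)\ge2^{1-n}\,2^{-d/2}$ and $\mu\{\lambda_F<1/2\}\ge2^{1-n}(8n)^{-d/2}$.*

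*Proof* (1) The set $D_0=\{\theta_1<\pi/2\}$ is connected, and $F$ tends to infinity at its boundary. Fix $U\in D_0$ with principal square root $V$. For skew $X,Y$, consider

$$U(s,t)=VM(s,t)V,\qquad M(s,t)=e^{sX/2}e^{tY}e^{sX/2}.$$

The $t$-curves are geodesics, and their initial velocities are parallel along the geodesic $U(s,0)$. Identify $X$ and $Y$ with the tangent vectors $VXV$ and $VYV$. At $s=t=0$ we then have $F_{tt}=\nabla^2F(Y,Y)$ and $F_{stt}=\nabla^3F(X,Y,Y)$.

Pass to a unitary basis in which $U=\operatorname{diag}(e^{i\varphi_j})$, with $|\varphi_j|<\pi/2$. Write $X=iK$ and $Y=iH$, with $K,H$ Hermitian. Define $u_j$ by $\tanh u_j=\tan(\varphi_j/2)$, and put

$$R_{jk}=\cosh(u_j-u_k),\qquad S_{jk}=\sinh(u_j+u_k),\qquad W_{jk}=\cosh(u_j+u_k).$$

Divide the $(j,k)$ entry of the Hermitian part of $U(s,t)$ by $\sqrt{\cos\varphi_j\cos\varphi_k}$. With $\circ$ denoting the entrywise product, the result is

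$$B=R\circ\frac{M+M^*}2-S\circ\frac{M-M^*}{2i}.$$

Thus $2F=-\ln\det B+\text{const}$. At the origin, $B=I$ and

$$B_s=-S\circ K,\qquad B_t=-S\circ H,\qquad B_{tt}=-R\circ H^2,$$

$$B_{st}=-\tfrac12R\circ(KH+HK),\qquad B_{stt}=\tfrac12S\circ(KH^2+H^2K).$$

Let $\hat H=W\circ H$ and $\hat K=W\circ K$. Since $W_{jk}^2=1+S_{jk}^2$ and $S_{jj}/W_{jj}=\sin\varphi_j$,

$$2F_t=\sum_j\hat H_{jj}\sin\varphi_j,\qquad2F_{tt}=\operatorname{tr}B_t^2-\operatorname{tr}B_{tt}=\|\hat H\|^2.\tag{10}$$

In particular, the Hessian is positive definite. Next,

$$2F_{stt}=-2\operatorname{tr}(B_sB_t^2)+2\operatorname{tr}(B_tB_{st})+\operatorname{tr}(B_sB_{tt})-\operatorname{tr}B_{stt}.$$

The last two terms cancel, because $2S_{jk}R_{jk}=S_{jj}+S_{kk}$. In the first two, the coefficient of $K_{jk}H_{kl}H_{lj}$ is

$$2S_{jk}S_{kl}S_{lj}+S_{kl}R_{kl}+S_{lj}R_{lj}=W_{jk}(S_{kl}W_{lj}+W_{kl}S_{lj}).$$

Here we used $R_{kl}=W_{jk}W_{lj}-S_{jk}S_{lj}$ and $R_{lj}=W_{jk}W_{kl}-S_{jk}S_{kl}$. Therefore

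$$2F_{stt}=\operatorname{tr}\big(\hat K\,[(S\circ H)\hat H+\hat H(S\circ H)]\big).$$

As $|S_{jk}|\le W_{jk}$, it follows that $|F_{stt}|\le\|\hat K\|_{\rm op}\|\hat H\|^2$.

Finally, $\hat K=P_1KP_1+P_2KP_2$, where $P_1=\operatorname{diag}(\cosh u_j)$ and $P_2=\operatorname{diag}(\sinh u_j)$. In the original basis $P_1$ is real, while $P_2$ and $K$ are purely imaginary. So $\hat K$ is Hermitian and purely imaginary, and its spectrum is symmetric about zero. Hence

$$\|\hat K\|_{\rm op}^2\le\tfrac12\|\hat K\|^2=\nabla^2F(X,X).$$

Together with (10), this proves inequality (2).

(2) By (10) and the Cauchy–Schwarz inequality, $\lambda_F^2\le\frac12\sum_{j=1}^n\sin^2\varphi_j$. Equality holds for $\hat H=\operatorname{diag}(\sin\varphi_j)$, which corresponds to a real skew $Y$. This is the stated formula.

Any competing $f$, restricted to a maximal torus, is a Euclidean self-concordant barrier for the cube $(-\pi/2,\pi/2)^m$, with parameter at most $\sup\lambda_f^2$. Every self-concordant barrier for an $m$-dimensional cube has parameter at least $m$ [1, Proposition 2.3.6].

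(3) By the Weyl integration formula [14], the unordered variables $x_i=\sin^2(\theta_i/2)$ have density $p(x)\prod_i(1-x_i)^{-1/2}$ on $[0,1]^m$, where

$$p(x)=\text{const}\cdot\prod_ix_i^{\mp1/2}\prod_{i<j}(x_i-x_j)^2.$$

The upper sign applies to even $n$ and the lower sign to odd $n$. In both cases $p$ is homogeneous of degree $d/2-m$. For $0<\tau\le1$, therefore,

$$\mu\{\max_ix_i<\tau\}\ge\tau^{d/2}\int_{[0,1]^m}p(x)\,\mathrm dx=\tau^{d/2}\,\mathbb E\prod_i\cos\frac{\theta_i}2.$$

The last product is at least its square, which equals $2^{-n}\det(I+U)$. Expand $\det(I+U)$ as the sum of the characters of the exterior powers. Each character has nonnegative mean, and those of degrees $0$ and $n$ equal one. Thus

$$\mu\{\max_ix_i<\tau\}\ge2^{1-n}\tau^{d/2}.\tag{11}$$

Taking $\tau=1/2$ gives the first bound. Taking $\tau=1/(8n)$ gives the second, since $\lambda_F^2\le4\sum_ix_i$. □

The bounds also give the cost of making the method global by using several functions.

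**Corollary 1** *Let $N_n$ be the least number of self-concordant functions satisfying Assumption 1 whose domains cover $SO(n)$. Then*

$$2^{d/2}n^{-54n}\le N_n\le2^{d/2+n}n^3.$$

*Proof* The lower bound follows from Theorem 2.

For the upper bound, let $D_1=\{U:\frac12(U+U^\top)\succ n^{-2}I\}$. By (11) with $\tau=(1-n^{-2})/2$, we have $\mu(D_1)\ge2^{-d/2-n}$. Take an $n^{-2}$-net of $SO(n)$ in the operator norm with at most $(3n^2)^{n^2}$ points. Take also $\lfloor2^{d/2+n}n^3\rfloor$ independent random left translates of $D_1$. The probability that they miss some point of the net is at most $(3n^2)^{n^2}e^{1-n^3}<1$. When they cover the net, the corresponding translates of $D_0$ cover the group. □

**Remark 1** The constant $54$ has not been optimized. Theorem 2 is an asymptotic statement, and its bound falls below one only when $n$ exceeds about $2400$.

## 7 Conclusions

On a sphere, one self-concordant function can cover half of the manifold in every dimension. On $SO(n)$, under Assumption 1, the best possible fraction is $2^{-n^2/4+O(n\ln n)}$. The best possible fraction on which the decrement is below $1/2$ is $n^{-n^2/4}e^{O(n^2)}$. One explicit barrier attains both rates and has the optimal parameter for its domain.

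The term $O(n\ln n)$ and the exact extremal domain remain undetermined. The other compact groups are not treated here. Their Hessenberg parameters carry phases, which Lemma 1 does not control.

## References

1. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
2. Jiang, D., Moore, J.B., Ji, H.: Self-concordant functions for optimization on smooth manifolds. J. Glob. Optim. **38**, 437–457 (2007)
3. Hirai, H., Nieuwboer, H., Walter, M.: Interior-point methods on manifolds: theory and applications. arXiv:2303.04771 (2023)
4. Criscitiello, C., Nieuwboer, H., Walter, M.: Negative curvature obstructs the existence of good barriers for interior-point methods. arXiv:2604.07319 (2026)
5. Jost, J., Xin, Y.L.: Bernstein type theorems for higher codimension. Calc. Var. Partial Differ. Equ. **9**, 277–296 (1999)
6. Andruchow, E., Larotonda, G.: The rectifiable distance in the unitary Fredholm group. Studia Math. **196**, 151–178 (2010)
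7. Gromov, M., Milman, V.D.: A topological application of the isoperimetric inequality. Am. J. Math. **105**, 843–854 (1983)
8. Knothe, H.: Contributions to the theory of convex bodies. Michigan Math. J. **4**, 39–52 (1957)
9. Killip, R., Nenciu, I.: Matrix models for circular ensembles. Int. Math. Res. Not. **2004**(50), 2665–2701 (2004)
10. Su, W.P., Schrieffer, J.R., Heeger, A.J.: Solitons in polyacetylene. Phys. Rev. Lett. **42**, 1698–1701 (1979)
11. Crittenden, R.: Minimum and conjugate points in symmetric spaces. Canad. J. Math. **14**, 320–328 (1962)
12. Helgason, S.: Differential Geometry, Lie Groups, and Symmetric Spaces. Academic Press, New York (1978)
13. Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society, Providence (2001)
14. Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press, Cambridge (2019)
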